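# $(1+\varepsilon)$-Approximate Incremental Bipartite Matching in Graph Metrics with Near-Linear Total Work and Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

In incremental metric bipartite matching, $n$ servers are fixed, requests arrive over time, and every request must be kept matched to its own server at low total cost. We study this problem in the shortest-path metric of a fixed undirected graph with $m$ edges, with requests arriving in batches of any size. For every constant $\varepsilon>0$, we maintain a $(1+\varepsilon)$-approximation using $\widetilde O(m+n)$ work for the entire sequence and $\widetilde O(1)$ depth for each batch. Here $\widetilde O$ hides factors polylogarithmic in the input size and the aspect ratio. The cost is maintained deterministically. The matching itself is maintained by a randomized algorithm, whose resource bounds hold with high probability against an oblivious adversary.

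For an arbitrary metric given by a distance oracle, we maintain the matching deterministically, with $\widetilde O(n^2)$ total work and the same ratio and depth. The algorithm of Seth et al. (2026) achieves ratio $O(1/\delta^{0.631})$ in $\widetilde O(n^{2+\delta})$ total time and has no proven depth bound.

## 1 Introduction

A dispatch system knows its road network and its vehicles in advance, but learns of its customers only as they call. Calls come in bursts, and one call can change the best vehicle for many earlier customers. Seth et al. (2026) identified two goals for such a system: an insertion should be cheap, and many insertions should be handled concurrently.

Their main theorem addresses the first goal. In any metric, it maintains an $O(1/\delta^{0.631})$-approximate matching in $\widetilde O(n^{1+\delta})$ amortized time per request. For the second goal they give a batched GPU implementation, without a bound on its parallel running time. Their algorithm also reads the distance from each request to every server, so their road-network experiments start by computing all pairwise distances.

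A road network is far smaller than its distance matrix. This suggests the following question.

> *Can a nearly optimal matching be maintained with total work close to the size of the network, while every burst of requests is absorbed in polylogarithmic parallel time?*

**Problem 1 (Batch-Incremental Metric Bipartite Matching)** *A multiset $S$ of $n$ servers lies in a metric space with distance $d$. At most $n$ requests arrive online, in nonempty batches. Let $R_t$ be the requests in the first $t$ batches, and let $\mathrm{OPT}_t$ be the least total distance of a matching of $R_t$ to distinct servers. After batch $t$, the algorithm must hold such a matching of cost at most $(1+\varepsilon)\mathrm{OPT}_t$. Earlier requests may be reassigned.*

### 1.1 Our Contributions

We measure work and depth on a CRCW PRAM, so work also bounds sequential time. Throughout, $0<\varepsilon\le1$, and $\widetilde O$ hides factors polylogarithmic in $m$, $n$, $\Delta$ and $1/\varepsilon$.

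**Theorem 1** *Let $G=(V,E)$ be a fixed connected undirected graph with $m$ edges and integer lengths in $[1,\Delta]$. Let $d$ be its shortest-path metric, and let servers and requests lie at vertices.*

*(a) A deterministic algorithm outputs a number in $[\mathrm{OPT}_t,(1+\varepsilon)\mathrm{OPT}_t]$ after every batch $t$. Including preprocessing, it uses*
$$\widetilde O\big((m+n)/\varepsilon^{3}\big)\ \text{total work}\qquad\text{and}\qquad \widetilde O(1/\varepsilon^{2})\ \text{depth for each batch}.$$
*On demand, it outputs a $(1+\varepsilon)$-approximate matching with $\widetilde O(|V|+n)$ further work and $\widetilde O(1)$ depth.*

*(b) A randomized algorithm explicitly maintains a $(1+\varepsilon)$-approximate matching. The ratio always holds. If the batches are chosen independently of the random bits, the displayed bounds hold with high probability.*

Server capacities are respected exactly. When $m=\widetilde O(n)$ and $\varepsilon$ is constant, the work is polylogarithmic per request, amortized over $n$ requests.

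The depth bound is worst-case over batches, so it also bounds waiting time. Let the requests that arrive while one batch is being processed form the next batch. With $m+n$ processors and constant $\varepsilon$, every request is then served in polylogarithmic time, with high probability under the assumption in (b).

Our second result covers the model of Seth et al., where requests are points that were not known in advance.

**Theorem 2** *Suppose that all nonzero distances among servers and requests lie in $[1,\Delta]$.*

*(a) In any metric given by a distance oracle, Problem 1 has a deterministic solution with $\widetilde O(n^2/\varepsilon^4)$ total work and $\widetilde O(1/\varepsilon^2)$ depth for each batch.*

*(b) In Euclidean space of constant dimension, for constant $\varepsilon$, it has a randomized solution with $\widetilde O(n)$ total work and $\widetilde O(1)$ depth for each batch, after $O(n\log n)$ sequential preprocessing. The randomization is as in Theorem 1(b).*

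For constant $\varepsilon$, the work in Theorem 1 is within polylogarithmic factors of the input size. The restriction to insertions is necessary under standard conjectures. To see this, put one server and one request at each vertex. Moving the request at $v$ to $u$ makes the optimum $d(u,v)$, so allowing deletions would give a distance oracle. Under the 3SUM or APSP conjecture, no oracle of constant stretch has $m^{1+o(1)}$ preprocessing time and $m^{o(1)}$ query time, even offline (Abboud et al., 2022).

We do not know whether Theorem 1(b) can be made deterministic. Our logarithmic factors are large, and we report no experiments.

### 1.2 Related Work

**Dynamic algorithms.** Seth et al. (2026) build on the static algorithm of Agarwal & Sharathkumar (2014). Goranci et al. (2025) support insertions and deletions with a constant ratio, for balanced instances in low dimension.

The closest result for graphs is the decremental minimum-cost flow algorithm of van den Brand et al. (2024). An arrival can be encoded as a capacity decrease. For polynomially bounded lengths, their theorem therefore tracks the cost within $1+\varepsilon$ in $(m+n)^{1+o(1)}/\varepsilon$ total time. It is sequential and reports only the value. Theorem 1 reduces the overhead to polylogarithmic, maintains the matching, and bounds the depth.

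**Static algorithms.** A recent preprint solves minimum-cost flow in near-linear expected sequential time (arXiv:2612.21496). Rerunning it would cost $\widetilde O(m)$ for every batch. Oh et al. (2026) give a near-linear approximation scheme for matching with penalties in doubling metrics.

When requests and servers are equally many, our problem is undirected transshipment. This has approximation schemes with near-linear work and polylogarithmic depth (Li, 2020; Andoni et al., 2020; Rozhoň et al., 2022b). They do not choose which servers stay unused. The parallel flow algorithm of Haeupler et al. (2025) handles capacities, but routes only a $1-\varepsilon$ fraction of the demand.

### 1.3 Overview of Techniques

**A one-sided estimator.** Following Sherman (2017), transshipment algorithms sharpen a crude cost estimate of the form $\|Ab\|_1$, where $b$ is the demand vector (see Zuzic, 2023). Our matrix combines the shifted grids of Li (2020) with the product routing of Rozhoň et al. (2022b). It is nonnegative, and we sum only the *positive* entries of $Ab$. The resulting estimator $\rho$ charges nothing for spare servers, and an insertion changes only $\widetilde O(1)$ of its terms.

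**Few global steps.** We keep a fractional flow $F$ of bounded cost and use $\rho$ to price the demand that $F$ leaves unserved. While this price is small, $F$ stays fixed. Otherwise we apply one multiplicative update to the whole flow. An optimal flow for a later time also serves all earlier demand, so every update makes progress toward one common target. This bounds the number of updates by $\widetilde O(1/\varepsilon^3)$ over the entire sequence.

The argument is the mistake bound of Winnow (Littlestone, 1988). Related lazy schemes are known for decremental matching and positive linear programs (Bernstein et al., 2020; Jambulapati et al., 2022; Bhattacharya et al., 2023).

**Rounding before the requests are known.** We round $F$ into a *station* for each server, a vertex at which that server is offered. The rounding preserves, up to floor and ceiling, the mass in every cell of a random quadtree (Indyk & Thaper, 2003). The same invariant appears in the $k$-server rounding of Bansal et al. (2015). Since request counts are integers, it preserves the expected tree cost for every future request set.

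Requests are then matched to stations on the tree, with a reassignment rule like that of Bansal et al. (2014). The tree has polylogarithmic distortion, but this applies only to the small cost that $F$ left unserved.

## 2 Preliminaries

For $b\in\mathbb R^V$ and $C\subseteq V$, write $b(C)=\sum_{v\in C}b_v$. We write $\mathbf 1_v$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $(\cdot)^+$ for the entrywise positive part. Let $\sigma$ and $r_t$ count the servers and the requests of $R_t$ at each vertex, and put $b_t=r_t-\sigma$.

Sorting, prefix sums, list ranking, spanning forests and subtree sums all take deterministic near-linear work and polylogarithmic depth (JáJá, 1992). The three lemmas of this section are proved in Appendix A.1.

**Flows.** A *network* is a loopless directed multigraph with nonnegative integer arc lengths $\ell_e$. We view $G$ as a network with $2m$ arcs. A *flow* $f$ puts a nonnegative amount on each arc. Its cost is $w(f)=\sum_e\ell_ef_e$, and $\partial f$ is the vector of outflow minus inflow. All flows we compute are *dyadic*: their amounts have binary expansions of $\widetilde O(1)$ bits.

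A network whose nodes include $V$ is *sound* if every path from $u\in V$ to $v\in V$ has length at least $d(u,v)$. Gluing two sound networks along $V$ gives a sound network.

**Lemma 1** *Let $f$ be a dyadic flow on $M$ arcs. Each of the following takes $\widetilde O(1)$ depth.*

1. *(Rounding.) If $\partial f$ is integral, $\widetilde O(M)$ work gives $f'$ with $\partial f'=\partial f$ and $f'_e\in\{\lfloor f_e\rfloor,\lceil f_e\rceil\}$ for all $e$. One can ensure either $w(f')\le w(f)$ deterministically, or $\mathbb E f'=f$ using randomness.*
2. *(Thinning.) If $f$ is a flow on $G$, deterministic $\widetilde O(m)$ work gives a dyadic flow $f'$ on $\widetilde O(|V|)$ arcs of $G$ with $\partial f'=\partial f$ and $w(f')\le w(f)$.*
3. *(Pairing.) Let $f$ be integral and $\partial f=\mu-\mu'$, where $\mu,\mu'$ are nonnegative integer vectors of sum $N$. Deterministic $\widetilde O(M+N)$ work gives a bijection from the units of $\mu$ to those of $\mu'$ with total network distance at most $w(f)$.*

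**Shifted grids.** We use the following form of an embedding of Rozhoň et al. (2022a).

**Lemma 2** *Deterministic $\widetilde O(m)$ work and $\widetilde O(1)$ depth suffice to find integers $h,\kappa,L=\widetilde O(1)$ and points $x_v\in\{0,\dots,2^L-1\}^h$ such that $d(u,v)\le\|x_u-x_v\|_1\le\kappa\, d(u,v)$ for all $u,v\in V$.*

Let $\theta$ be uniform in $\{0,\dots,2^L-1\}$. For $0\le j\le L+1$, define
$$c_j(v)=2^j\left\lfloor \frac{x_v+(\theta\bmod 2^j)\mathbf 1}{2^j}\right\rfloor .$$
A *level-$j$ cell* is a class of vertices with equal $c_j$, or equivalently with equal $\lfloor(x_v+\theta\mathbf 1)/2^j\rfloor$. The following facts come from considering each coordinate separately.

- **(G1)** We have $c_0(v)=x_v$, $c_{L+1}(v)=0$ and $\|c_j(v)-x_v\|_\infty<2^j$. The cells are nested, from singletons at level $0$ to $V$ at level $L+1$. A level-$j$ cell has diameter at most $h2^j$ under $d$.
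- **(G2)** The point $c_j(v)$ takes at most $h+1$ values, because each coordinate jumps at most once as $\theta\bmod 2^j$ grows.
- **(G3)** $\Pr[c_j(u)\ne c_j(v)]\le\|x_u-x_v\|_1/2^j$.

**The one-sided estimator.** Let $P_j(v)$ be the distribution of $c_j(v)$. For $0\le j\le L$, let $A_j$ be the matrix whose column $v$ is the product distribution $P_j(v)\otimes P_{j+1}(v)$. Its rows are indexed by pairs of grid points. These matrices are deterministic, and by (G2) each column has at most $(h+1)^2$ nonzero entries. Define
$$\rho(b)=\sum_{j=0}^{L}6h2^j\,\big\|(A_jb)^+\big\|_1,\qquad \alpha=18h\kappa(L+1).$$

**Lemma 3** *There is a network $\mathcal H$ with $\widetilde O(|V|)$ arcs, containing $V$ and a root $o$, in which every path from $u\in V$ to $v\in V$ has length at least $\|x_u-x_v\|_1$. For every $b\in\mathbb R^V$ there exist:*

1. *a flow $f_b$ on $\mathcal H$ with $\partial f_b=b-b(V)\mathbf 1_o$ and $w(f_b)=\rho(b)$;*
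2. *a price vector $y\in\mathbb R^V_{\ge0}$ with $\langle y,b\rangle=\rho(b)$ and $|y_u-y_v|\le\alpha\, d(u,v)$ for all $u,v$.*

*For dyadic $b$, both can be computed deterministically with $\widetilde O(|V|)$ work and $\widetilde O(1)$ depth.*

In particular, $\mathcal H$ is sound.

**The tree estimator.** For a fixed $\theta$, define
$$\tau(b)=\sum_{j=0}^{L}h2^{j+1}\sum_{\text{level-}j\text{ cells }C}b(C)^+ .$$
This function is monotone, subadditive and positively homogeneous.

Let $\mathcal T$ be the tree of cells, with leaves identified with $V$. Each level-$j$ cell, $j\le L$, is joined to its parent by two opposite arcs of length $h2^j$. By (G1), $\mathcal T$ is sound.

If $b(V)=0$, let $\varphi_b$ be the flow that sends $b(C)$ from each cell $C$ to its parent, where a negative amount is sent downward. The positive and negative parts have equal sums on each level, so
$$\partial\varphi_b=b,\qquad w(\varphi_b)=\tau(b)=\tau(-b).\tag{1}$$

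## 3 Incremental Repricing Algorithm

Set
$$\gamma=\frac{\varepsilon}{5},\qquad \xi=\frac{\gamma}{6h(L+1)},\qquad \eta=\frac{\xi}{2\alpha},\qquad K=\left\lceil\frac{2\ln(2m+1)}{\eta^2}\right\rceil=\widetilde O(1/\varepsilon^2).$$

**Initialization.** Define *budgets* $B_0=0$ and $B_{i+1}=\lfloor(1+\gamma)(B_i+1)\rfloor$, stopping at the first that is at least $n|V|\Delta$. There are $\widetilde O(1/\varepsilon)$ budgets. We run one *copy* of the algorithm for each, in parallel. A copy may die. After batch $t$, a living copy with budget $B$ holds a flow $F$ on $G$ satisfying

> **(I1)** $\;w(F)\le B\;$ and $\;\rho(b_t-\partial F)\le\xi B$.

The copy with $B=0$ keeps $F=0$ and dies when (I1) first fails.

Every other copy keeps a score $s_e$, initially $0$, for each arc of $G$ and for one dummy index. Let $\pi$ be the distribution on these $2m+1$ indices with $\pi_e\propto\exp(\eta s_e)$. The copy obtains $F_e\ge0$ by approximating $B\pi_e/\ell_e$ from below with $\widetilde O(1)$ bits, so that
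$$\frac{\ell_eF_e}{B}\le\pi_e\ \text{ for every arc } e,\qquad \sum_{\text{arcs }e}\Big(\pi_e-\frac{\ell_eF_e}{B}\Big)\le\eta.\tag{2}$$
Thus $w(F)\le B$ always holds.

**Insert-Batch.** Each living copy stores the vectors $A_j(b_t-\partial F)$ and the value $\rho(b_t-\partial F)$. It updates them by adding the columns of the new requests. While (I1) fails, it calls Reprice. It dies once its total number of calls exceeds $K$.

When all copies have finished, the living copy with the smallest budget is the *leader*. We output $(1+\gamma)B$, where $B$ is the leader's budget.

**Reprice.** Let $y$ be the price vector of $b_t-\partial F$. Add
$$g_e=\frac{y_u-y_v}{\alpha\ell_e}\in[-1,1]$$
to the score of each arc $e=(u,v)$. The dummy index has $g=0$. Recompute $F$ and the stored vectors. Also store a thinned version $F^\circ$ of $F$, from Lemma 1(2). The initial flow is thinned in the same way.

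The remaining procedures use the leader's $B$ and $F$.

**Report.** Let $b=b_t-\partial F$. Round the flow $F^\circ+f_b$ deterministically, and apply pairing to it. Output the pairs that start at requests.

Theorem 1(a) uses only the procedures above. Theorem 1(b) needs two more.

**Place-Stations.**

1. Draw a fresh shift $\theta$.
2. Randomly round the circulation $F+\varphi_{-\partial F}$ on $G\cup\mathcal T$. Let $F'$ be the part of the result on $G$, and put $a'=\sigma+\partial F'$.
3. Choose an integer vector $z$ with $z(V)=n$ and $0\le z(C)\le a'(C)^+$ for every cell $C$. Do this from the root down, dividing $z(C)$ among the children of $C$.
4. Apply pairing to $F'+\varphi_{z-a'}$, whose divergence is $z-\sigma$. Each server is paired with one unit of $z$, which is its *station*.

Step 3 is possible because $a'(V)=n$, and $a'(C)^+$ is at most the sum of $a'(C')^+$ over the children $C'$ of $C$. We call the outcome a *placement*. Its *certificate* at time $t$ is
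$$X_t=w(F')+3\,\tau(r_t-a').$$
The certificate is nondecreasing in $t$.

**Match-Stations.** This procedure matches requests to stations, and hence to servers. Every request has a level. A matched request of level $j$ shares a level-$j$ cell with its station, and that station also has level $j$. Free stations have level $\infty$.

New requests start unmatched at level $0$. For $j=0,\dots,L+1$, do the following in parallel in each level-$j$ cell that contains an unmatched request of level $j$.

- Match as many of these requests as possible to distinct stations of the cell that have level greater than $j$. Those stations get level $j$.
- A request that loses its station becomes unmatched and keeps its level, which exceeds $j$.
- The level-$j$ requests that remain unmatched move to level $j+1$.

**Maintaining the matching.** A *phase* is a maximal run of batches after each of which the leader has the same budget and the same number of Reprice calls.

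After Insert-Batch, suppose that a new phase has begun or that $X_t>(1+3\gamma)B$. Then we draw placements until one has $X_t\le(1+3\gamma)B$, and run Match-Stations from scratch on all of $R_t$. Otherwise we keep the placement and pass only the new batch to Match-Stations.

### 3.1 Analysis

**Cost.** The central lemma shows that $K$ calls to Reprice suffice for as long as the budget is feasible, however many batches arrive.

**Lemma 4** *If $\mathrm{OPT}_t\le B$, the copy with budget $B$ is alive after batch $t$. Consequently a leader exists, and its budget is at most $(1+\gamma)\mathrm{OPT}_t$.*

***Proof.*** Let $F^\star$ send one unit along a shortest path from each request of $R_t$ to its server in an optimal matching. Then $w(F^\star)\le B$. Each server is used at most once, so
$$\partial F^\star\ \ge\ b_t\ \ge\ b_{t'}\qquad\text{for all }t'\le t.\tag{3}$$
If $B=0$, this gives $b_{t'}\le0$, hence $\rho(b_{t'})=0$, and the copy lives.

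Let $B\ge1$. Define a distribution $\pi^\star$ by $\pi^\star_e=\ell_eF^\star_e/B$ on arcs, with the remaining mass on the dummy index. Consider a call to Reprice during a batch $t'\le t$. By (3) and $y\ge0$,
$$\langle y,\partial F^\star-\partial F\rangle\ \ge\ \langle y,b_{t'}-\partial F\rangle=\rho(b_{t'}-\partial F)\ >\ \xi B=2\eta\alpha B.$$
Every flow $f$ on $G$ satisfies $\langle y,\partial f\rangle=\alpha\sum_e g_e\ell_ef_e$. Hence $\langle y,\partial F^\star\rangle=\alpha B\langle g,\pi^\star\rangle$, while (2) gives $\langle y,\partial F\rangle\ge\alpha B(\langle g,\pi\rangle-\eta)$. It follows that $\langle g,\pi^\star-\pi\rangle>\eta$.

Let $\pi'$ be the distribution after the call. Since $g$ takes values in $[-1,1]$, Hoeffding's lemma gives
$$\mathrm{KL}(\pi^\star\|\pi)-\mathrm{KL}(\pi^\star\|\pi')=\eta\langle g,\pi^\star\rangle-\ln\sum_e\pi_e\exp(\eta g_e)\ \ge\ \eta\langle g,\pi^\star-\pi\rangle-\frac{\eta^2}{2}\ >\ \frac{\eta^2}{2}.$$
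This relative entropy starts at most $\ln(2m+1)$, is never negative, and changes only during calls. So at most $K$ calls occur through batch $t$, and the copy lives.

In particular, the largest budget never dies. If the leader is $B_{i+1}$, then $B_i$ is dead. As $\mathrm{OPT}_t$ is an integer, $\mathrm{OPT}_t\ge B_i+1\ge B_{i+1}/(1+\gamma)$. $\square$

The next three lemmas turn the leader's flow into a matching. They are proved in Appendices A.2 and A.3.

**Lemma 5** *Report returns a matching of $R_t$ of cost at most $(1+\gamma)B$, using $\widetilde O(|V|+n)$ work and $\widetilde O(1)$ depth.*

**Lemma 6** *After $\widetilde O(|V|+n)$ setup work for a placement, Match-Stations inserts $k$ requests with $\widetilde O(k)$ work. Setup and insertion take $\widetilde O(1)$ depth. Once $R_t$ has been inserted, all requests are matched, and their total distance to their stations is at most $\tau(r_t-z)$.*

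**Lemma 7** *Place-Stations uses $\widetilde O(m+n)$ work and $\widetilde O(1)$ depth. For every placement and every $t$, the resulting matching of $R_t$ costs at most $X_t$. If $r_t$ is fixed independently of the placement and $F$ satisfies (I1) at time $t$, then $\mathbb E X_t\le(1+\gamma)B$.*

**Update time.** We now combine these bounds.

***Proof of Theorem 1.*** (a) By Lemmas 4 and 5,
$$\mathrm{OPT}_t\le(1+\gamma)B\le(1+\gamma)^2\,\mathrm{OPT}_t\le(1+\varepsilon)\mathrm{OPT}_t .$$
This proves the guarantee for the output number and for the reported matching.

In one copy, adding the columns of $k$ requests takes $\widetilde O(k)$ work, by sorting their nonzero entries by row. Initialization and each call to Reprice take $\widetilde O(m)$ work. Each of these operations has depth $\widetilde O(1)$. Scores are integer multiples of $1/(\alpha\ell_e4^L)$ and are stored exactly.

There are $\widetilde O(1/\varepsilon)$ copies, running in parallel, and each makes at most $K+1$ calls in its lifetime. The total work is therefore $\widetilde O(m/\varepsilon^3+n/\varepsilon)$, and every batch has depth $\widetilde O(K)$.

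(b) By Lemmas 7 and 4, the maintained matching always costs at most
$$(1+3\gamma)B\le(1+3\gamma)(1+\gamma)\mathrm{OPT}_t\le(1+\varepsilon)\mathrm{OPT}_t.$$

Fix the sequence of batches. The copies are deterministic, so the phases are fixed too, and there are $\widetilde O(1/\varepsilon^3)$ of them. Consider a phase with last batch $t^\star$ and a placement drawn during it. By Lemmas 7 and 4,
$$X_{t^\star}\ge\mathrm{OPT}_{t^\star}\ge(1-\gamma)B\ \text{ always},\qquad \mathbb EX_{t^\star}\le(1+\gamma)B.$$
Markov's inequality for $X_{t^\star}-(1-\gamma)B$ shows that $X_{t^\star}\le(1+3\gamma)B$ with probability at least $1/2$. (If $B=0$, then $X_{t^\star}=0$ with probability one.)

Certificates are nondecreasing, so such a placement is kept until the phase ends. Placements use fresh random bits. Hence, with high probability, every phase draws $\widetilde O(1)$ of them.

Each draw, including rematching all requests, takes $\widetilde O(m+n)$ work and $\widetilde O(1)$ depth. Between draws, a batch of $k$ requests updates the matching and the certificate with $\widetilde O(k)$ work and $\widetilde O(1)$ depth. Summing over phases and batches gives the stated bounds. $\square$

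### 3.2 Removing the Assumption That the Metric Is Known

So far, every possible request location was a vertex of a known graph. We remove this assumption by moving each new request to a nearby server, and restarting when the total displacement becomes significant.

***Proof of Theorem 2.*** Let $\beta=\varepsilon/8$. For each request $r$, find a server $\nu(r)$ with $d(r,\nu(r))\le2\,d(r,S)$. Then
$$\Lambda_t:=\sum_{r\in R_t}d(r,\nu(r))\le2\,\mathrm{OPT}_t .$$
The first *epoch* starts at batch $1$. If the current epoch started at batch $t_0$, the next starts at the first $t$ with $\Lambda_t>(1+\beta)\Lambda_{t_0}$. Since $\Lambda_t$ is $0$ or lies in $[1,n\Delta]$, there are $\widetilde O(1/\varepsilon)$ epochs.

At the start of an epoch, build a graph on the distinct points of $S\cup R_{t_0}$ whose distances lie between $d$ and $(1+\beta)d$. Its lengths will be integer multiples of a common unit. Run Theorem 1 on it with accuracy $\beta$, and with $R_{t_0}$ as the first batch. Insert each later request $r$ of the epoch at the location of $\nu(r)$.

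Moving these requests changes the cost of any matching by at most $D=\Lambda_t-\Lambda_{t_0}\le2\beta\,\mathrm{OPT}_t$. The true cost of our matching is therefore at most
$$(1+\beta)^2(\mathrm{OPT}_t+D)+D\le\big((1+\beta)^2(1+2\beta)+2\beta\big)\mathrm{OPT}_t\le(1+\varepsilon)\mathrm{OPT}_t .$$

For (a), use the complete graph, with lengths rounded up to multiples of $\beta$. Find $\nu(r)$ by scanning $S$ in parallel. Use Theorem 1(a), and call Report after every batch. Each epoch takes $\widetilde O(n^2/\varepsilon^3)$ work. The graph has at most $2n$ vertices, so all scans and reports together take $\widetilde O(n^2)$ work.

For (b), use a $(1+\beta/3)$-spanner with $O(n)$ edges, with lengths rounded up to multiples of $\beta/3$. A well-separated pair decomposition gives one deterministically with $\widetilde O(n)$ work and $\widetilde O(1)$ depth (Callahan & Kosaraju, 1993; 1995). The structure of Arya et al. (1998), built once on $S$ in $O(n\log n)$ time, finds $\nu(r)$ in $O(\log n)$ time. The epochs do not depend on the random bits, so Theorem 1(b) applies to each. $\square$

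## Appendix

## A Details of Algorithm and Analysis

### A.1 Flows, Embedding and Estimator

The rounding below is the bit-by-bit method of Cohen (1995); see also Kang & Payor (2015). Parallel flow decomposition by shortcutting appears in Agarwal et al. (2024). We prove the versions we use.

***Proof of Lemma 1.*** Choose $q=\widetilde O(1)$ so that all amounts are multiples of $2^{-q}$ and smaller than $2^q$.

*Rounding.* Run one round for each $\omega=2^{-q},2^{1-q},\dots,1/2$. At the start of a round, all amounts are multiples of $\omega$. Call an arc *odd* if its amount is an odd multiple of $\omega$. Since $\partial f$ is integral, every node meets an even number of odd arcs. Pairing them at each node splits the odd arcs into closed trails, ignoring directions.

Orient each trail, add $\omega$ to its forward arcs, and subtract $\omega$ from its backward arcs. This preserves $\partial f$ and makes all amounts multiples of $2\omega$. No amount moves past an integer. The two orientations of a trail make opposite changes, so we may take the cheaper one or a uniformly random one.

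*Thinning.* Run the same rounds with the cheaper orientations, continuing to double $\omega$ beyond $1/2$. Some nodes may now meet an odd number of odd arcs. Call these nodes *defective*. Each component of the odd arcs has an even number of them.

At the start of a round, compute a rooted spanning forest of the odd arcs. For each forest arc with an odd number of defective nodes below it, move $\omega$ units from that arc to the output. This removes all defects and outputs fewer than $|V|$ arcs.

The sum of the output and the remaining flow keeps its divergence and never grows in cost. Lengths in $G$ are at least $1$, so the remaining flow is zero once $\omega>w(f)$. This takes $\widetilde O(1)$ rounds.

*Pairing.* Let $f^{(i)}$ have amounts $f_e\bmod 2^i$. For $i=q,\dots,0$, we build a multiset $Q_i$ of ordered pairs. View each pair as a unit arc whose length is the network distance between its ends; these distances are never computed. We maintain
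$$2^i\partial Q_i+\partial f^{(i)}=\partial f,\qquad 2^iw(Q_i)+w(f^{(i)})\le w(f),$$
and that no node is both a tail and a head in $Q_i$.

Start with $Q_q=\emptyset$. To form $Q_i$, take two copies of $Q_{i+1}$ and all arcs whose amount has bit $i$ set. At each node, link as many incoming arcs as possible to distinct outgoing arcs. Discard the closed trails, and replace each open trail by its pair of ends. The invariants follow from the triangle inequality. They also give
$$|Q_i|=\tfrac12\|\partial Q_i\|_1\le\frac{\|\partial f\|_1+\|\partial f^{(i)}\|_1}{2^{i+1}}\le N+M,$$
so each round takes $\widetilde O(M+N)$ work.

Finally, $\partial Q_0=\mu-\mu'$. Pair the remaining $\min(\mu_v,\mu'_v)$ units of $\mu$ and $\mu'$ at each node $v$ with each other. $\square$

***Proof of Lemma 2.*** Theorem 1.3 of Rozhoň et al. (2022a) applies to an undirected graph with nonnegative lengths bounded by a polynomial in $|V|$. It deterministically embeds the graph into $\ell_1$ with dimension and distortion $\widetilde O(1)$, using $\widetilde O(m)$ work and $\widetilde O(1)$ depth.

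For $0\le i\le\lceil\log_2\Delta\rceil$, let $d_i$ be the distance under the lengths $\min(\lfloor\ell_e/2^i\rfloor,4|V|)$. Then $2^id_i\le d$.

Given $u\ne v$, take the least $i\ge0$ with $d(u,v)\le4|V|2^i$. Consider a simple $u$–$v$ path under the $i$-th lengths, scaled by $2^i$. If one of its edges is capped, its length is at least $4|V|2^i\ge d(u,v)$. Otherwise, rounding loses nothing when $i=0$, and at most $|V|2^i\le d(u,v)/2$ when $i>0$. Hence $2^id_i(u,v)\ge d(u,v)/2$.

Embed each $d_i$ without contraction, scale by $2^{i+1}$, and concatenate. This embeds $d$ without contraction, with dimension $h=\widetilde O(1)$ and expansion $\widetilde O(1)$. Now multiply by $h+1$ and round all coordinates down. Rounding changes each distance by at most $h$, and $d(u,v)\ge1$, so the map is still noncontracting with expansion $\widetilde O(1)$. Translate so that the smallest value of each coordinate is $0$. Then $L=O(\log(\kappa|V|\Delta))$ bits suffice. $\square$

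***Proof of Lemma 3.*** The level-$j$ nodes of $\mathcal H$ are the possible values of $c_j(v)$ over all $v$, with different levels kept disjoint. Level $0$ is identified with $V$, and the single node of level $L+1$ is $o$. For each nonzero row $(p,p')$ of $A_j$, add an upward arc $p\to p'$ of length $6h2^j$ and a downward arc $p'\to p$ of length $0$. There are $\widetilde O(|V|)$ arcs, by (G2).

By (G1), such a row has $\|p-p'\|_1\le3h2^j$. A path from $u\in V$ to $v\in V$ goes up from level $j$ some number $k_j$ of times, and comes down to level $j$ equally often. So $\|x_u-x_v\|_1\le\sum_j2k_j\cdot3h2^j$, which is the length of the path.

*Part 1.* Let $f_b$ send $(A_jb)_{(p,p')}$ from $p$ to $p'$, using the downward arc when this number is negative. Its cost is $\rho(b)$.

Consider a node $p$ of level $j$. By taking marginals, its net flow to the level above (for $j\le L$) and its net flow from the level below (for $j\ge1$) both equal $\sum_vb_v\Pr[c_j(v)=p]$. So flow is conserved on levels $1,\dots,L$. Each vertex $v$ emits $b_v$, and the root absorbs $b(V)$.

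*Part 2.* Let $\chi_j$ be the indicator vector of the positive entries of $A_jb$, and put $y=\sum_j6h2^jA_j^{\top}\chi_j$. Then $y\ge0$ and $\langle y,b\rangle=\rho(b)$. By (G3),
$$\|A_j(\mathbf 1_u-\mathbf 1_v)\|_1\le\|P_j(u)-P_j(v)\|_1+\|P_{j+1}(u)-P_{j+1}(v)\|_1\le\frac{3\|x_u-x_v\|_1}{2^j}.$$
Hence $|y_u-y_v|\le18h(L+1)\|x_u-x_v\|_1\le\alpha\,d(u,v)$.

Both computations are products with matrices that have $\widetilde O(|V|)$ nonzero entries. $\square$

### A.2 Cost Analysis

***Proof of Lemma 5 (cost).*** Let $b=b_t-\partial F$, so that $b(V)=|R_t|-n$. The flow $F^\circ+f_b$ lies in the sound network $G\cup\mathcal H$. By Lemma 3, its divergence is $\mu-\sigma$, where
$$\mu=r_t+(n-|R_t|)\mathbf 1_o .$$
Both $\mu$ and $\sigma$ are nonnegative integer vectors of sum $n$. By (I1), the flow costs at most $B+\xi B\le(1+\gamma)B$.

Rounding and pairing give a bijection from $\mu$ to $\sigma$ of no greater total network distance. Discarding the pairs that start at $o$ leaves a matching of $R_t$. Soundness bounds its cost by $(1+\gamma)B$. $\square$

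***Proof of Lemma 6 (cost).*** Match-Stations maintains the following invariant.

> **(I2)** If a request has level greater than $j$, every station in its level-$j$ cell has level at most $j$.

Indeed, a request leaves level $j$ only when every station of higher level in its cell has been taken. Station levels never increase, so this remains true afterward.

After round $j$, no unmatched request has level $j$ or less. No request is left over in round $L+1$, since then all $n$ stations would be matched and there would be more than $n$ requests. So all requests end up matched.

Suppose a level-$j$ cell $C$ contains a request of level greater than $j$. By (I2), all $z(C)$ stations of $C$ are matched to requests in $C$ of level at most $j$. Conversely, every such request has its station in $C$. So exactly $r_t(C)-z(C)$ requests in $C$ have level greater than $j$.

It follows that at most $\sum_C(r_t-z)(C)^+$ requests have level $j+1$, where the sum is over level-$j$ cells. By (G1), each is within $h2^{j+1}$ of its station. Requests of level $0$ are at distance $0$. Summing over $j$ gives $\tau(r_t-z)$. $\square$

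***Proof of Lemma 7 (cost).*** *The certificate bounds the cost.* Since $z(C)\le a'(C)^+$, every cell satisfies $(z-a')(C)^+\le(-a'(C))^+$. By (1) and monotonicity,
$$\tau(a'-z)=\tau(z-a')\le\tau(-a')\le\tau(r_t-a').$$
The network $G\cup\mathcal T$ is sound, so the total distance from stations to their servers is at most
$$w(F')+\tau(z-a')\le w(F')+\tau(r_t-a').$$
By Lemma 6, the total distance from requests to their stations is at most
$$\tau(r_t-z)\le\tau(r_t-a')+\tau(a'-z)\le2\,\tau(r_t-a').$$
By the triangle inequality, the matching costs at most the sum of these two bounds, which is $X_t$.

*Expectation over the rounding.* Fix $\theta$, and let $a=\sigma+\partial F$. In the circulation $F+\varphi_{-\partial F}$, the net flow from a cell $C$ to its parent is $-(\partial F)(C)$, and it lies on a single arc. The rounded flow is again a circulation, so its net flow there is $-(\partial F')(C)$.

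Since $\sigma(C)$ is an integer, $a'(C)$ equals $\lfloor a(C)\rfloor$ or $\lceil a(C)\rceil$, and has mean $a(C)$. Since $r_t(C)$ is an integer, the function $s\mapsto(r_t(C)-s)^+$ is affine between these two values. Therefore
$$\mathbb E\big[\tau(r_t-a')\mid\theta\big]=\tau(r_t-a)=\tau(b),\qquad\text{where } b=b_t-\partial F.\tag{4}$$
Also $\mathbb E\,w(F')=w(F)\le B$.

*Expectation over the shift.* Decompose $f_b$ into cycles and paths, each path leading from a node of positive divergence to a node of negative divergence. Since $b(V)\le0$, no path ends at $o$. Let the paths that start in $V$ carry $\lambda_i$ units from $u_i$ to $v_i$. Paths that start at $o$ contribute only negative terms to $b$, so
$$b\le\sum_i\lambda_i(\mathbf 1_{u_i}-\mathbf 1_{v_i}).$$
By Lemma 3, $\sum_i\lambda_i\|x_{u_i}-x_{v_i}\|_1\le w(f_b)=\rho(b)$. By (G3),
$$\mathbb E\,\tau(\mathbf 1_u-\mathbf 1_v)=\sum_{j=0}^Lh2^{j+1}\Pr[c_j(u)\ne c_j(v)]\le2h(L+1)\|x_u-x_v\|_1 .$$
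As $\tau$ is monotone, subadditive and positively homogeneous, $\mathbb E\,\tau(b)\le2h(L+1)\rho(b)$. Together with (4) and (I1), this gives
$$\mathbb EX_t\le B+6h(L+1)\,\xi B=(1+\gamma)B.\qquad\square$$

### A.3 Update Time Analysis

It remains to prove the resource bounds in Lemmas 5–7.

**Report.** The flows $F^\circ$ and $f_b$ have $\widetilde O(|V|)$ arcs. Lemmas 1 and 3 give $\widetilde O(|V|+n)$ work and $\widetilde O(1)$ depth.

**Place-Stations.** We build $\mathcal T$ by sorting, and it has $\widetilde O(|V|)$ nodes. Step 3 uses one round of prefix sums for each level. Steps 2 and 4 apply Lemma 1 to $\widetilde O(m)$ arcs, with $N=n$. The total is $\widetilde O(m+n)$ work and $\widetilde O(1)$ depth.

**Match-Stations.** Order the stations so that every cell is an interval. For each $j$, keep a fixed balanced binary tree over this order, whose nodes count the stations of level greater than $j$ below them. This setup takes $\widetilde O(|V|+n)$ work and $\widetilde O(1)$ depth.

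In round $j$, sort the unmatched requests of level $j$ by cell. The $i$-th request of a cell selects the $i$-th station of level greater than $j$ in that cell's interval, if there is one. This takes $O(\log n)$ steps, and different requests select different stations. We then update the affected counters in all the trees, from the leaves upward.

Each request that becomes matched displaces at most one other request. So a batch of size $k$ never has more than $k$ unmatched requests. Each of the $L+2$ rounds therefore takes $\widetilde O(k)$ work and $\widetilde O(1)$ depth. $\square$
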